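# Decentralized Training Leaves Flat Minima When Data Are Heterogeneous

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training is believed to favor flat minima, but the theory behind this belief concerns disagreement caused by sampling noise. We determine the long-run effect of disagreement caused by heterogeneous data, and it is the opposite. For any model with a rescaling symmetry, and from almost every initialization, decentralized gradient descent can converge at a smooth point in only two ways. Either every agent's own gradient vanishes on the rescaled weights, or the limit has sharpness at least $\gamma/\alpha$ under *every* rescaling. Here $\alpha$ is the step size and $\gamma$ is the spectral gap, and the bound is attained on every graph. For factorized models, including matrix factorization and low-rank adapters, the classical $O(\alpha)$ error guarantee fails: the agents' errors have a floor that depends on neither the step size nor the graph. Finally, for a scalar product trained with stochastic gradients and steps $a/\sqrt k$, we find the exact thresholds separating flattening, unbounded sharpening and non-convergence.

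## 1 Introduction

This paper asks which minima a network of agents selects when each agent trains on its own data. Decentralized gradient descent (DGD) [1] and its stochastic version (D-SGD) combine local gradient steps with averaging among neighbors. The agents never agree exactly, and their disagreement acts as a regularizer. Zhu et al. [2] related it to sharpness-aware minimization, and Wang and Johansson [3] maintain it deliberately to find flatter minima. Gu et al. [4] established a related effect for Local SGD. These works study disagreement created by sampling noise, and [3, 4] assume identical local objectives.

With heterogeneous data, the agents disagree even without noise. The usual theory treats this as a small bias: for smooth strongly convex losses, DGD converges to within $O(\alpha/\gamma)$ of the solution [5, 6]. Nonconvex convergence theorems assume global smoothness and coercivity [7, 8], and an analysis of decentralized low-rank adaptation assumes bounded factors [9]. Models with a rescaling symmetry are not coercive, and their minimizers come in unbounded families. This does not harm centralized gradient descent on problems such as matrix factorization [10]. To our knowledge it has remained open whether DGD also settles on such a family, and whether it prefers the flat members.

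**Table 1: Results on the effect of disagreement**

| Work | Setting | Conclusion |
|---|---|---|
| [2, 3, 4] | Disagreement from sampling noise | Bias toward flatness |
| [5, 6] | Heterogeneous, strongly convex | Error $O(\alpha)$ |
| [7, 8] | Heterogeneous, smooth, coercive | Convergence, disagreement $O(\alpha)$ |
| Theorem 1 | Any model with a rescaling symmetry | Exact agreement, or sharpness $\ge\gamma/\alpha$ |
| Theorems 2, 3 | Heterogeneous, factorized | Error $\Omega(1)$ for every small $\alpha$ |
| Theorem 4 | Heterogeneous and noisy, scalar product | Exact thresholds |

**Contribution**: We answer both questions in the negative. First, we prove an optimal lower bound on the sharpness of stable states of DGD. It is non-asymptotic and holds at any depth and width. Second, for factorized models with nondegenerate heterogeneity, almost no trajectory stays accurate, however small the step size. From an unbalanced minimizer the failure takes only $O(\alpha^{-2}\log(1/\alpha))$ steps. Third, we resolve the competition between heterogeneity and sampling noise for a scalar product. Even a uniformly random split of one dataset can put D-SGD on the sharpening side.

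**Related work**: We use the description of DGD as gradient descent on a penalized objective. It appears in Yuan, Ling and Yin [5], and was extended to nonconvex losses in [7] and to stochastic gradients by Jiang et al. [11]. Daneshmand et al. [8] combined it with saddle avoidance. We show that symmetry turns the stationary points near good models into saddles of this objective.

Small-step expansions of local-update methods contain a term that rewards dispersion of the local gradients [12, 13, 14]. They anticipate the sign of our effect, but do not give its long-run outcome. The differential identities implied by rescaling are standard [15, 16], and Ziyin et al. [17] showed that SGD noise balances layers. Zhu et al. [18] used rescaling to prove exact consensus in a factorization scheme where only one factor is shared.

Since rescaling changes ordinary sharpness [19], we minimize over rescalings, as in [20]. Sharpness of order $1/\alpha$ is the scale of the edge of stability [21].

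Section 2 states the problem, and Section 3 gives the algorithm and our tools. Section 4 contains the results, Section 5 works out examples, and Section 6 concludes. The proofs are in the supplementary Section 7.

## 2 Formulation

There are $n\ge2$ agents with losses $f_i:\mathbb R^d\to\mathbb R$, and the global loss is $f=\frac1n\sum_if_i$. Boldface stacks the agents: $\mathbf x=(x_1,\dots,x_n)$ and $F(\mathbf x)=\sum_if_i(x_i)$. We write $\mathbf x=\bar{\mathbf x}+\tilde{\mathbf x}$, where every entry of $\bar{\mathbf x}$ is the agents' mean. Parameters carry the Euclidean (Frobenius) norm, and linear maps carry the operator norm. An $n\times n$ matrix acts on the agent index.

**Assumption 1.** The mixing matrix $W$ is symmetric, doubly stochastic and positive definite, and its graph is connected.

Put $L=I-W$, $\gamma=1-\lambda_2(W)$ and $\|\mathbf x\|_L^2=\langle\mathbf x,L\mathbf x\rangle$. The nonzero eigenvalues of $L$ lie in $[\gamma,1)$. Its pseudoinverse is $L^+$.

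**Assumption 2.** The largest open set $\Omega$ on which all $f_i$ are $C^2$ has a complement of measure zero.

This allows ReLU networks. Outside $\Omega$, gradients may be defined by any fixed rule.

**Definition 1.** A *unit* is a splitting of coordinates $x=(u,v,\theta)$ such that every $f_i$ is invariant under $S_cx=(cu,v/c,\theta)$ for all $c>0$.

Examples are the outgoing and incoming weights (with bias) of a ReLU neuron, and the query and key matrices of an attention head.

**Definition 2.** The *invariant sharpness* of a unit at $\mathbf x\in\Omega^n$ is
$$\mathcal S(\mathbf x)=\inf_{c>0}\ \max_i\ \lambda_{\max}\big(\nabla^2_{(u,v)}f_i(S_cx_i)\big).$$

**Definition 3.** A model is *factorized* if $x=(U^l,V^l)_l$ consists of pairs of matrices, called blocks, and
$$f_i(x)=\ell_i(\beta(x)),\qquad \beta(x)=\big(U^l(V^l)^\top\big)_l,$$
where each $\ell_i$ is real analytic. We call $\beta_i=\beta(x_i)$ the *predictor* of agent $i$, and $\Delta(\mathbf x)=\max_{i,j}\|\beta_i-\beta_j\|$ the *disagreement*.

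Matrix factorization, matrix sensing and diagonal linear networks are factorized. So is low-rank adaptation [22] of a frozen network with analytic layers and loss. The $\ell_i$ need not be convex.

**Assumption 3** (Heterogeneity). The model is factorized. For a compact set $K$ of predictors and some $\zeta>0$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\ge\zeta^2\|x\|^2\qquad\text{whenever }\beta(x)\in K.$$

This is a rank condition. In one block, let $\tilde g_i$ be the matrix $\nabla\ell_i(\beta)$ minus its mean over agents. The block contributes $\frac1n\sum_i(\|\tilde g_iV\|^2+\|\tilde g_i^\top U\|^2)$ to the left side. Hence Assumption 3 holds on a ball around $\beta^*$ if, at $\beta^*$ and in each block, the $\tilde g_i$ have no common left or right null vector.

We let $G,M>0$ bound $\|\nabla\ell_i\|$ and $\|\nabla^2\ell_i\|$, respectively, within distance $1$ of the convex hull of $K$.

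## 3 The Algorithm

### 3.1 Decentralized gradient descent

At step $k$, each agent computes
$$x_i^{k+1}=\sum_jW_{ij}x_j^k-\alpha\nabla f_i(x_i^k).\tag{1}$$
D-SGD replaces the gradient by an unbiased estimate. "Almost every initialization" refers to Lebesgue measure on $\mathbb R^{nd}$. It covers, for example, any starting point with arbitrarily small independent Gaussian perturbations.

### 3.2 Tools for the analysis

As in [5, 7, 11], update (1) is $\mathbf x^{k+1}=\mathbf x^k-\alpha\nabla\Phi(\mathbf x^k)$ for the Lyapunov function
$$\Phi(\mathbf x)=F(\mathbf x)+\frac1{2\alpha}\|\mathbf x\|_L^2.$$
Call $\mathbf x\in\Omega^n$ *second-order stationary* if $\nabla\Phi(\mathbf x)=0$ and $\nabla^2\Phi(\mathbf x)\succeq0$. The first lemma is a version of the saddle-avoidance theorems of [23, 24].

**Lemma 1.** Under Assumptions 1 and 2, the following holds for all but countably many $\alpha>0$. From almost every initialization, if DGD converges to a point of $\Omega^n$, that point is second-order stationary. For factorized models, this holds for every sufficiently small $\alpha$.

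The second lemma adapts the rank-deficiency argument of low-rank optimization [25].

**Lemma 2.** Let $\mathbf x$ be second-order stationary for a factorized model. Suppose that in some block there is a vector $e\ne0$ with $U_ie=0$ for all $i$. Then that block of $\nabla\ell_i(\beta_i)$ vanishes for every $i$.

## 4 Main Results

Rescaling preserves $F$ but changes the penalty in $\Phi$. This yields an exact restriction on stable states.

**Proposition 1** (Agreement or sharpness). Let Assumption 1 hold and let $\mathbf x$ be second-order stationary. Every unit satisfies at least one of the following:

1. All agents have the same $(u_i,v_i)$, and $\nabla_{(u,v)}f_i(x_i)=0$ for every $i$.
2. $\mathcal S(\mathbf x)\ge\gamma/\alpha$.

**Theorem 1** (Limits of DGD with fixed step size, general case). Let Assumptions 1 and 2 hold. For all but countably many $\alpha>0$ and almost every initialization, any limit of DGD in $\Omega^n$ satisfies the conclusion of Proposition 1. Moreover, for every $W$ and $\alpha$ there are losses with an attracting fixed point at which the agents disagree and $\mathcal S=\gamma/\alpha$.

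*Remark 1.* The first alternative requires the unit to be stationary for each agent's data separately, as happens under interpolation. Otherwise, take any compact set of models in $\Omega$. For small $\alpha$, the theorem excludes limits in that set, together with all common rescalings of the unit.

*Remark 2.* The first assertion also holds for the update $\mathbf x^{k+1}=W(\mathbf x^k-\alpha\nabla F(\mathbf x^k))$, with $1/\lambda_2(W)-1$ in place of $\gamma$. In the proofs, replace $L$ by $W^{-1}-I$, and use the inner product defined by $W^{-1}$ in Lemma 1.

Theorem 1 leaves room for trajectories that never converge but remain accurate. The next result excludes them.

**Theorem 2** (Error floor with fixed step size, factorized case). Let Assumptions 1 and 3 hold, and put
$$\delta=\frac{\zeta^2}{6GM}.$$
There is $\alpha_0>0$ such that the following holds for every $\alpha\le\alpha_0$ and almost every initialization. Either some predictor lies outside $K$ infinitely often, or both
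$$\limsup_{k\to\infty}\Delta(\mathbf x^k)\ge\delta\qquad\text{and}\qquad\limsup_{k\to\infty}\max_i\|x_i^k\|^2\ge\frac1{2M\alpha}.$$
In particular, if $K$ is the ball of radius $R$ around $\beta^*$, then
$$\limsup_{k\to\infty}\max_i\|\beta_i^k-\beta^*\|\ge\min\{R,\delta/2\}.$$

The floor depends on neither $\alpha$ nor $W$. We next bound the time to failure when all agents start at the same exact solution.

**Theorem 3** (Escape time with fixed step size, factorized case). Let Assumptions 1 and 3 hold. There are constants $\alpha_0,R_0,C>0$ with the following property. Let $\alpha\le\alpha_0$, and start all agents at a minimizer $x^0$ of $f$ over $\{x:\beta(x)\in K\}$ with $\|x^0\|\ge R_0$. Then, within $C\alpha^{-2}\log(1/\alpha)$ steps, some predictor leaves $K$ or the disagreement exceeds $\delta$.

Every nonzero minimizer has a rescaling with norm at least $R_0$.

Sampling noise pushes in the other direction. To compare the two effects, take $f_i(u,v)=\ell_i(uv)$ with scalars $u,v$ and $\ell_i\in C^2$. Agent $i$ uses the stochastic gradient $g_i^k\cdot(v_i^k,u_i^k)$. Given the past, the $g_i^k$ are independent, with mean $\ell_i'(\beta_i^k)$ and variance $\sigma_i^2(\beta_i^k)$. We assume that $|g_i^k|\le G$ and that each $\sigma_i$ is continuous.

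Let $\ell=\frac1n\sum_i\ell_i$, and let $\beta^*\ne0$ satisfy $\ell'(\beta^*)=0<\ell''(\beta^*)$. Put $h=(\ell_i'(\beta^*))_i$ and
$$\rho=\frac2n\,h^\top L^+h-\frac1{n^2}\sum_i\sigma_i^2(\beta^*).\tag{2}$$

**Theorem 4** (D-SGD with diminishing step size, scalar case). Let Assumption 1 hold. Use $\alpha_k=a/\sqrt k$ for $k\ge k_0$, where $\alpha_{k_0}G\le\frac12\min_iW_{ii}$. Start all agents at a common point $(u,v)$ with $|u|\neq|v|$. Let $\mathcal C$ be the event that $\beta_i^k\to\beta^*$ for all $i$.

- (a) Almost surely on $\mathcal C$, the means satisfy $|\bar u_k^2-\bar v_k^2|=k^{a^2\rho+o(1)}$.
- (b) If $a^2\rho>1/2$, then $\mathbb P(\mathcal C)=0$.
- (c) If $a^2\rho<1/2$ and $uv$ is sufficiently close to $\beta^*$, then $\mathbb P(\mathcal C)\to1$ as $k_0\to\infty$.

*Remark 3.* On the curve $uv=\beta^*$, the sharpness of $f$ is $\ell''(\beta^*)\sqrt{4\beta^{*2}+(u^2-v^2)^2}$. There are therefore three phases. For $\rho<0$, convergent runs select a flattest minimizer. For $0<a^2\rho<1/2$, their sharpness grows like $k^{a^2\rho}$. For $a^2\rho>1/2$, the predictors almost surely fail to converge to $\beta^*$.

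## 5 Examples

### 5.1 Comparison with baseline methods

Take one block with $\ell_i(\beta)=\frac12\|\beta-Y_i\|^2$, where $Y_i\in\mathbb R^{d_1\times d_2}$ and the factors have $r\ge\min\{d_1,d_2\}$ columns. The optimal predictor is the mean $\bar Y$. Put $\tilde Y_i=Y_i-\bar Y$. Let $\zeta^2$ be the smaller of the least eigenvalues of $\frac1n\sum_i\tilde Y_i\tilde Y_i^\top$ and $\frac1n\sum_i\tilde Y_i^\top\tilde Y_i$, and suppose that $\zeta>0$. For small $\alpha$:

- Centralized gradient descent on $(U,V)$ converges to a global minimizer from almost every point of a given bounded set [10].
- DGD applied directly to $\beta$ converges to $\alpha(L+\alpha I)^{-1}\mathbf Y$. Its error is at most $\alpha\|\tilde{\mathbf Y}\|/\gamma$.
- DGD on $(U,V)$ has limiting error at least $\min\{1,\zeta^2/(12G)\}$ in the sense of Theorem 2, where $G=2+\max_i\|\tilde Y_i\|$. Here $K$ is the unit ball around $\bar Y$ and $M=1$.

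Thus the failure needs both factorization and decentralization. Also, $\lambda_{\max}(\nabla^2f(x))\ge\|x\|^2/(2r)$ in this example. So on almost every trajectory whose predictors remain in $K$, the largest sharpness of the *global* loss among the agents has limit superior at least $1/(4r\alpha)$.

For wide factors, no restriction on the size of $\alpha$ is needed. Let $r>nd_1$, and let the $\ell_i$ be any analytic losses without a common critical point. The $U_i$ always share a null vector. At a second-order stationary point, Lemma 2 gives $\nabla\ell_i(\beta_i)=0$ for all $i$. Then $L\mathbf x=0$, so there is a common critical point, a contradiction. By Lemma 1, DGD fails to converge from almost every initialization, for all but countably many step sizes.

### 5.2 Dependence on the graph and the batch size

In the setting of Theorem 4, split a fixed dataset uniformly at random into $n$ parts of size $m$. Each agent draws fresh minibatches of $b$ distinct samples. Let $s^2>0$ be the sample variance of the per-example derivatives at $\beta^*$. The formulas for sampling without replacement give
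$$\mathbb E\,hh^\top=\frac{s^2}m\Big(I-\frac1n\mathbf 1\mathbf 1^\top\Big),\qquad\mathbb E\,\sigma_i^2(\beta^*)=s^2\Big(\frac1b-\frac1m\Big).$$
Averaging (2) over the split, we obtain
$$\mathbb E\rho=\frac{s^2}n\left(\frac{2\operatorname{tr}L^++1}m-\frac1b\right).$$
The mean exponent is positive exactly when a local epoch has fewer than $2\operatorname{tr}L^++1$ steps. This threshold is at least $2n-1$ on every graph. On an odd ring with weights $\frac14,\frac12,\frac14$, it equals $(2n^2+1)/3$, about $726$ for $33$ agents.

## 6 Conclusion and Future Work

Heterogeneous data make decentralized gradient descent unstable along rescaling symmetries. Stable disagreement requires invariant sharpness at least $\gamma/\alpha$, and in factorized models a smaller step size does not remove the resulting error.

The results have limits. Theorems 1–3 use full local gradients. Theorem 1 does not cover limits on a ReLU kink. The error floor concerns the agents' predictors and need not apply to their average. Natural next questions are: (i) the noise threshold for matrix factors; (ii) the effect of weight decay, which breaks the symmetry; and (iii) local-update and adaptive methods, which are not gradient descent on $\Phi$.

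## 7 Supplementary Materials

### 7.1 Proofs of the lemmas and the general case

**Proof of Lemma 1.** Let $T$ be the update map. On $\Omega^n$, its derivative $W-\alpha\nabla^2F=I-\alpha\nabla^2\Phi$ is symmetric. Let $Z_\alpha\subset\Omega^n$ be the set where this derivative is singular.

For fixed $\mathbf x$, the determinant is a polynomial in $\alpha$ of degree at most $nd$, and it is nonzero at $\alpha=0$. Each point therefore lies in at most $nd$ of the sets $Z_\alpha$. Their Gaussian measures sum to at most $nd$, so only countably many are not null. For a factorized model and small $\alpha$, the determinant is analytic in $\mathbf x$ and nonzero at $\mathbf x=0$, so $Z_\alpha$ is null.

Fix $\alpha$ with $Z_\alpha$ null. Then $T$ is a local diffeomorphism outside a null set, so preimages of null sets are null.

A limit in $\Omega^n$ is a fixed point. If it is not second-order stationary, the derivative $J$ of $T$ there has an eigenvalue above $1$. Let $E_+$ be the sum of the eigenspaces with modulus above $1$, and let $E_-$ be its orthogonal complement. Choose $\varepsilon>0$ so that the moduli on $E_+$ are at least $1+5\varepsilon$. Take a closed ball around the fixed point on which $\|DT-J\|\le\varepsilon$.

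Suppose that the difference $w$ of two points of the ball satisfies $\|w_-\|\le\|w_+\|$. The difference $w'$ of their images then satisfies
$$\|w'_+\|\ge(1+3\varepsilon)\|w_+\|,\qquad\|w'_-\|\le(1+2\varepsilon)\|w_+\|.$$
By iteration, two such distinct points cannot both stay in the ball forever. The closed set of points that do stay therefore meets each translate of $E_+$ at most once. It is null by Fubini's theorem.

The interiors of countably many such balls cover all the fixed points in question. An initialization converging to one of them lies in an iterated preimage of one of these null sets. ∎

**Proof of Lemma 2.** Let $h_i$ be the relevant block of $\nabla\ell_i(\beta_i)$. For any vector $w$, let $\mathbf y$ be the direction that adds $we^\top$ to every $V_i$. Neither the predictors nor the penalty change along it, so $\langle\mathbf y,\nabla^2\Phi\,\mathbf y\rangle=0$. Positive semidefiniteness gives $\nabla^2\Phi\,\mathbf y=0$. The $U_i$ component of this vector is $h_iwe^\top$. Since $w$ is arbitrary, $h_i=0$. ∎

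**Proof of Proposition 1.** Let $A(u,v,\theta)=(u,-v,0)$. Differentiating the invariance gives
$$\langle\nabla f_i(x),Ax\rangle=0,\qquad\nabla^2f_i(x)Ax=-A\nabla f_i(x),\qquad\nabla^2f_i(S_{1/c}x)=S_c\nabla^2f_i(x)S_c.\tag{3}$$
The first identity implies, at every point of $\Omega^n$,
$$\alpha\langle\nabla\Phi(\mathbf x),A\mathbf x\rangle=\|\mathbf u\|_L^2-\|\mathbf v\|_L^2.\tag{4}$$
At our stationary point, $\alpha\nabla F=-L\mathbf x$ and $\|\mathbf u\|_L^2=\|\mathbf v\|_L^2=:D$. If $D=0$, the first alternative holds.

Suppose that $D>0$. Put $H=\nabla^2F(\mathbf x)$, $P=\alpha H+L\succeq0$ and $\mathbf z=A\mathbf x$. The second identity in (3) gives $\alpha H\mathbf z=L\mathbf z$, and therefore
$$P\mathbf z=2L\mathbf z.$$
Fix $c>0$, and let $t=(c+c^{-1})/2$ and $\mathbf y=S_c\tilde{\mathbf z}=(c\tilde{\mathbf u},-\tilde{\mathbf v}/c,0)$. Then
$$\langle\mathbf z,P\mathbf z\rangle=4D,\qquad\langle\mathbf y,P\mathbf z\rangle=4tD,\qquad\langle\mathbf y,L\mathbf y\rangle=(4t^2-2)D.$$
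Consequently,
$$0\le\langle\mathbf y-t\mathbf z,P(\mathbf y-t\mathbf z)\rangle=\alpha\langle\mathbf y,H\mathbf y\rangle-2D.$$
By the third identity in (3),
$$\alpha\langle\tilde{\mathbf z},\nabla^2F(S_{1/c}\mathbf x)\tilde{\mathbf z}\rangle\ge2D=\|\tilde{\mathbf z}\|_L^2\ge\gamma\|\tilde{\mathbf z}\|^2.$$
The vector $\tilde{\mathbf z}$ is nonzero and supported on the unit, and $\nabla^2F$ is block diagonal over agents. So some $\nabla^2_{(u,v)}f_i(S_{1/c}x_i)$ has an eigenvalue at least $\gamma/\alpha$. This holds for every $c$. ∎

**Proof of Theorem 1.** The first assertion follows from Lemma 1 and Proposition 1.

For the second, take $\phi\ne0$ with $L\phi=\gamma\phi$. Set $f_i=0$ if $\phi_i=0$, and otherwise set
$$f_i(u,v)=\frac{\gamma}{2\alpha\phi_i^2}\,(uv-2\phi_i^2)^2.$$
At $u_i=v_i=\phi_i$ we have $\alpha\nabla f_i=-\gamma(\phi_i,\phi_i)$, so this is a fixed point. The agents disagree because $\phi$ is not constant. Each nonzero loss has Hessian $(\gamma/\alpha)I$, which gives $\mathcal S=\gamma/\alpha$.

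The derivative of the update consists of two copies of $W-\gamma\operatorname{diag}(\mathbf 1_{\phi_i\ne0})$. Its eigenvalues exceed $-1$ because $W\succ0$, and they are below $1$ because the graph is connected. The fixed point is therefore attracting. ∎

### 7.2 Proofs for factorized models

In this subsection $\alpha$ is sufficiently small. Implied constants depend on $W$, the losses, $K$ and the dimensions. They do not depend on $\alpha$ or the trajectory.

For $h=(h^l)_l$, define the symmetric operator $\mathcal R(h)x=(h^lV^l,(h^l)^\top U^l)_l$. Then
$$\nabla f_i(x)=\mathcal R\big(\nabla\ell_i(\beta(x))\big)x,\qquad D\beta(x)^\top h=\mathcal R(h)x.$$
Also $\|\mathcal R(h)\|\le\|h\|$ and $\|D\beta(x)\|\le\|x\|$. Wherever the bounds $G$ and $M$ apply,
$$\|\nabla f_i(x)\|\le G\|x\|,\qquad\|\nabla^2f_i(x)\|\le M\|x\|^2+G.\tag{5}$$

Put $\kappa=4\alpha G/\gamma\le1$. Call $\mathbf x$ *tame* if all its predictors lie in $K$ and $\|\tilde{\mathbf x}\|\le\kappa(1+\|\bar{\mathbf x}\|)$. Call it *small* if $\alpha M\|x_i\|^2\le1/2$ for all $i$. At a tame point, $\|x_i-x_j\|=O(\alpha(1+\|x_1\|))$.

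**Lemma 3.** Under Assumptions 1 and 3, the following hold.

- (a) If the predictors at time $k$ lie in $K$, then $e_k=\|\tilde{\mathbf x}^k\|-\kappa\|\bar{\mathbf x}^k\|$ satisfies $e_{k+1}\le(1-\gamma/2)e_k$.
- (b) If $\mathbf x^k$ and $\mathbf x^{k+1}$ are tame and have disagreement at most $\delta$, then $\mathbf x^k$ is small.
- (c) If $\mathbf x^k$ and $\mathbf x^{k+1}$ are tame and small, then $\Phi(\mathbf x^{k+1})\le\Phi(\mathbf x^k)-\frac\alpha8\|\nabla\Phi(\mathbf x^k)\|^2$.
- (d) At a tame and small point, each block has an orthonormal basis whose vectors $e$ satisfy $\|\mathbf Ue\|\,\|\mathbf Ve\|\le B$, where $B=O(1)$. Here $\mathbf U$ and $\mathbf V$ stack the agents' factors vertically.

**Proof.** (a) Write $p=\|\bar{\mathbf x}^k\|$ and $q=\|\tilde{\mathbf x}^k\|$. By (1) and (5),
$$\|\tilde{\mathbf x}^{k+1}\|\le(1-\gamma)q+\alpha G(p+q),\qquad\|\bar{\mathbf x}^{k+1}\|\ge p-\alpha G(p+q).$$
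Hence $e_{k+1}\le(1-\gamma+2\alpha G)q-(\kappa-2\alpha G)p$. Now use $2\alpha G=\kappa\gamma/2\le\gamma/2$.

(b) Let $y=x_1^k$. If $\|y\|<1$, tameness gives the claim. Otherwise all $x_i^k$ and $x_i^{k+1}$ are within $O(\alpha\|y\|)$ of $y$. Let $J=D\beta(y)$ and $h_i=\nabla\ell_i(\beta_i^k)$. Expanding the quadratic map $\beta$ around $y$ in (1) gives
$$\beta_i^{k+1}=\sum_jW_{ij}\beta_j^k-\alpha JJ^\top h_i+O(\alpha^2\|y\|^2).\tag{6}$$
Let $g_i=\nabla\ell_i(\beta(y))$, and let $\tilde g_i$ be its centered version. Then $\|h_i-g_i\|\le M\delta$ and $\frac1n\sum_i\|\tilde g_i\|\le G$.

Take the inner product of (6) with $\tilde g_i$ and average over $i$. Since the $\tilde g_i$ sum to zero, each of the two predictor terms contributes at most $G\delta$ in absolute value. Assumption 3 gives
$$\frac1n\sum_i\langle J^\top\tilde g_i,J^\top g_i\rangle=\frac1n\sum_i\|\nabla f_i(y)-\nabla f(y)\|^2\ge\zeta^2\|y\|^2.$$
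Therefore
$$\alpha\|y\|^2\big(\zeta^2-GM\delta-O(\alpha)\big)\le2G\delta.$$
With our value of $\delta$, this reads $\alpha M\|y\|^2\le2/5+O(\alpha)$. Since $\|x_i^k\|=(1+O(\alpha))\|y\|$, the point is small.

(c) Each agent's step has length $O(\sqrt\alpha)$. Along it we have the identity
$$\beta((1-t)x+tx')=(1-t)\beta(x)+t\beta(x')-t(1-t)\beta(x'-x).$$
So the predictors on the segment stay within $O(\alpha)$ of the convex hull of $K$. By (5) and $L\preceq I$, we have $\alpha\nabla^2\Phi\preceq(3/2+\alpha G)I\preceq\frac74I$ on the segment. Taylor's theorem gives the claim.

(d) We have $U_iV_j^\top=U_iV_i^\top+U_i(V_j-V_i)^\top=O(1)$, because $U_i=O(\alpha^{-1/2})$ and $V_j-V_i=O(\alpha^{1/2})$. Hence $\|\mathbf V\mathbf U^\top\|\le B=O(1)$.

Choose an orthonormal eigenbasis of $\mathbf U^\top\mathbf U-\mathbf V^\top\mathbf V$. For a basis vector $e$, put $\mathbf u=\mathbf Ue$ and $\mathbf v=\mathbf Ve$. Its eigenvalue is $\lambda=\|\mathbf u\|^2-\|\mathbf v\|^2$, and $\mathbf U^\top\mathbf u=\mathbf V^\top\mathbf v+\lambda e$. Since $\|\mathbf V^\top\mathbf v\|\ge\langle e,\mathbf V^\top\mathbf v\rangle=\|\mathbf v\|^2$,
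$$B\|\mathbf u\|\|\mathbf v\|\ge\langle\mathbf V^\top\mathbf v,\mathbf U^\top\mathbf u\rangle=\|\mathbf V^\top\mathbf v\|^2+\lambda\|\mathbf v\|^2\ge\|\mathbf u\|^2\|\mathbf v\|^2.\qquad∎$$

Multiplying all factors of a block on the right by one orthogonal matrix is an isometry that preserves $\Phi$. We may therefore treat each pair $(Ue,Ve)$ from part (d) as a unit. Together these units cover all coordinates.

**Proof of Theorem 2.** Consider a trajectory whose predictors eventually stay in $K$ and which violates one of the two limit inequalities. By Lemma 3(a), all late iterates are tame. They are also small: directly if the second inequality fails, and by Lemma 3(b) if the first fails. Thus the trajectory is bounded, and Lemma 3(c) applies from some time on.

We use the following theorem of [26]. Let $\Phi$ be real analytic. Suppose that a bounded sequence satisfies, for some $\sigma>0$ and all large $k$,
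$$\Phi(\mathbf x^k)-\Phi(\mathbf x^{k+1})\ge\sigma\|\nabla\Phi(\mathbf x^k)\|\,\|\mathbf x^{k+1}-\mathbf x^k\|,$$
and that $\mathbf x^{k+1}=\mathbf x^k$ whenever the left side is zero. Then the sequence converges.

Lemma 3(c) gives both conditions, with $\sigma=1/8$. The trajectory therefore has a tame and small limit. By Lemma 1, it remains to show that this limit is not second-order stationary.

Suppose that it is. Take a unit from Lemma 3(d). The Hessian bound (5), applied to the coordinates of this unit, gives
$$\mathcal S\le\inf_{c>0}M\big(c^2\|\mathbf u\|^2+c^{-2}\|\mathbf v\|^2\big)+G\le2MB+G<\gamma/\alpha.$$
Every such unit must satisfy the first alternative of Proposition 1. Thus all agents hold the same $x$, and $\nabla f_i(x)=0$ for all $i$.

Assumption 3 forces $x=0$, so $0\in K$. Lemma 2 now gives $\nabla\ell_i(0)=0$ for all $i$. Then every local gradient vanishes at any point with all $V^l=0$. Taking such a point with nonzero $U^l$ contradicts Assumption 3.

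The last assertion of the theorem follows from $\Delta\le2\max_i\|\beta_i-\beta^*\|$. ∎

**Proof of Theorem 3.** Let $\tau$ be the first time that a predictor leaves $K$ or the disagreement exceeds $\delta$. We may assume $\tau\ge4$. Since the start is common, Lemma 3(a) gives $\|\tilde{\mathbf x}^k\|\le\kappa\|\bar{\mathbf x}^k\|$ for $k<\tau$. Hence the iterates are small for $k\le\tau-2$, and Lemma 3(c) holds for $k\le\tau-3$.

Put $E_k=nf(x^0)-\Phi(\mathbf x^k)$. This sequence starts at zero and is nondecreasing up to time $\tau-2$. By Assumption 3,
$$E_1\ge\tfrac\alpha8\|\nabla F(\mathbf x^0)\|^2\ge\tfrac18\alpha n\zeta^2\|x^0\|^2.$$
For $k<\tau$ we have $\|\beta_i^k-\beta_1^k\|=O(\alpha\|\mathbf x^k\|^2)$ and $f(x_1^k)\ge f(x^0)$. Since $\Phi\ge F$ and each $\ell_i$ is $G$-Lipschitz on $K$,
$$E_k\le C_1\alpha\|\mathbf x^k\|^2\tag{7}$$
for a constant $C_1$. By choosing $R_0$ large, we can thus keep $\|\mathbf x^k\|$ above any prescribed constant for $1\le k\le\tau-2$.

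We claim that these iterates satisfy
$$\|\nabla\Phi(\mathbf x)\|\ge c_2\alpha\|\mathbf x\|\tag{8}$$
for a constant $c_2>0$. With $y=x_1$, we have $\|\nabla f_i(x_i)-\nabla f_i(y)\|\le(M\delta+O(\alpha))\|y\|$. Assumption 3 and (5) imply $\zeta\le G$, so $M\delta\le\zeta/6$. It follows that $\|\nabla F(\mathbf x)\|\ge\zeta\|\mathbf x\|/2$.

Split the coordinates into the units of Lemma 3(d). One side of one unit, say $\mathbf v$, has $\|\nabla_{\mathbf v}F\|\ge c_1\|\mathbf x\|$ for a constant $c_1>0$. Since $\|\nabla_{\mathbf v}F\|\le G\|\mathbf u\|$, Lemma 3(d) gives $\|\mathbf v\|=O(1/\|\mathbf x\|)$. Hence $\|\nabla_{\mathbf u}F\|\le G\|\mathbf v\|=O(1/\|\mathbf x\|)$.

We may assume $\|\nabla\Phi\|\le\alpha\|\mathbf x\|$, since otherwise (8) holds with any $c_2\le1$. Combining (4) with $L\mathbf x=\alpha(\nabla\Phi-\nabla F)$ gives
$$\alpha\|\nabla\Phi\|\|\mathbf x\|\ge\|L\mathbf v\|^2-\frac{\|L\mathbf u\|^2}\gamma\ge\alpha^2\|\mathbf x\|^2\left[(c_1-\alpha)^2-\frac{(\alpha+O(\|\mathbf x\|^{-2}))^2}\gamma\right].$$
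The bracket is at least $c_1^2/2$ for small $\alpha$ and large $R_0$. This proves (8).

Lemma 3(c), (7) and (8) now give
$$E_{k+1}\ge\Big(1+\frac{c_2^2\alpha^2}{8C_1}\Big)E_k\qquad(1\le k\le\tau-3).$$
But $E_1=\Omega(\alpha)$, while smallness and (7) give $E_k=O(1)$. Therefore $\tau=O(\alpha^{-2}\log(1/\alpha))$. ∎

### 7.3 Proof for the diminishing step size

**Proof of Theorem 4.** Implied constants are deterministic and independent of $k_0$. We omit the time index where possible and mark the next step by $+$.

Put $p=u+v$ and $q=u-v$, viewed as vectors over agents. The update becomes
$$p^+=(W-\alpha\operatorname{diag}g)p,\qquad q^+=(W+\alpha\operatorname{diag}g)q,\qquad\beta_i=\tfrac14(p_i^2-q_i^2).$$
After changing the sign of $p$ or $q$ if necessary, both start positive. They remain positive because both matrices are nonnegative with positive diagonal.

Let $\hat p=p/\bar p$ and $\hat q=q/\bar q$. Their entries lie in $[0,n]$, so $\hat p^+=W\hat p+O(\alpha)$, and likewise for $\hat q$. Summing the geometric series gives $\hat p,\hat q=\mathbf 1+O(\alpha)$. Substituting this back into the update, with $e=\hat q-\hat p=O(\alpha)$, yields
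$$e^+=We+2\alpha(g-\bar g\mathbf 1)+O(\alpha^2),\tag{9}$$
$$\beta^+=W\beta-\eta\,(g+O(\alpha)),\qquad\text{where }\eta=\tfrac\alpha2(\bar p^2+\bar q^2).\tag{10}$$

(a) Let $Z=\log(\bar p\bar q)=\log|\bar u^2-\bar v^2|$. Then
$$Z^+-Z=\log\Big(1-\frac\alpha n\langle g,\hat p\rangle\Big)+\log\Big(1+\frac\alpha n\langle g,\hat q\rangle\Big)=\frac\alpha n\langle g,e\rangle-\alpha^2\bar g^2+O(\alpha^3).$$
Put $\psi=L^+h$. Since $h\perp\mathbf 1$, we have $L\psi=h$. Pairing (9) with $\psi$ gives
$$\langle h,e\rangle=2\alpha\langle\psi,g\rangle-\langle\psi,e^+-e\rangle+O(\alpha^2).$$
The partial sums of $\alpha_k\langle\psi,e^{k+1}-e^k\rangle$ are bounded, by summation by parts, and $\sum_k\alpha_k^3<\infty$. Hence
$$Z_k=Z_{k_0}+\sum_{j=k_0}^{k-1}\alpha_j^2Y_j+O(1),\qquad Y=\frac2n\langle\psi,g\rangle-\bar g^2+\frac1n\Big\langle g-h,\frac e\alpha\Big\rangle.\tag{11}$$
The vector $e/\alpha$ is bounded and determined by the past $\mathcal F_j$. So $Y_j$ is bounded, and by (2),
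$$\big|\mathbb E[Y_j\mid\mathcal F_j]-\rho\big|\le\omega\big(\max_i|\beta_i^j-\beta^*|\big)$$
for a deterministic nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\to0$.

The martingale $N_k=\sum_{j<k}\alpha_j^2(Y_j-\mathbb E[Y_j\mid\mathcal F_j])$ has total variance $O(1/k_0)$, so it converges almost surely. On $\mathcal C$, (11) gives $Z_k=(a^2\rho+o(1))\log k$.

(b) On $\mathcal C$, part (a) gives $\eta_k\ge\alpha_k\bar p_k\bar q_k\to\infty$, while $\beta^{k+1}-W\beta^k\to0$. By (10), $g^k\to0$. However, by the strong law for bounded martingale differences, the running averages of $g^k$ tend to $h$ on $\mathcal C$. Since $\rho>0$ implies $h\ne0$, we get $\mathbb P(\mathcal C)=0$.

(c) Constants may now depend on the initial point. Choose $\nu\in(0,1/2]$, $\mu>0$ and $0<\delta_1\le|\beta^*|/2$ so that
$$a^2(\rho+\omega(\delta_1))\le\tfrac12-\nu,\qquad\ell''\ge\mu\ \text{ on }[\beta^*-\delta_1,\beta^*+\delta_1].$$
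Start with $|uv-\beta^*|<\delta_1/4$. Let $\tau$ be the first time that $\max_i|\beta_i^k-\beta^*|>\delta_1$ or $|N_k|>1$. By Doob's inequality, the latter ever happens with probability $O(1/k_0)$.

For $k<\tau$, (11) gives $\bar p\bar q=O(k^{1/2-\nu})$. We also have
$$4\beta_1=\bar p^2-\bar q^2+O(\alpha)(\bar p^2+\bar q^2),\qquad\bar p^2+\bar q^2\le|\bar p^2-\bar q^2|+2\bar p\bar q.$$
Since $|\beta_1|$ is bounded above and away from zero, it follows that for large $k_0$,
$$\alpha_k/C\le\eta_k\le Ck^{-\nu}\qquad(k<\tau).$$
By (10), the disagreement is $O(k^{-\nu})$ for $k\le\tau$. Hence, before $\tau$, the error $s=\bar\beta-\beta^*$ satisfies
$$|s^+-s|\le C\eta,\qquad\mathbb E[s^+-s\mid\mathcal F_k]=-\eta\big(\ell'(\bar\beta)+O(k^{-\nu})\big).$$

Fix $\varepsilon\in(0,\delta_1/4]$. For large $k<\tau$ with $s\ge\varepsilon$, the conditional drift is at most $-\mu\varepsilon\eta/2$. Since $\sum_k\alpha_k=\infty$ and $s$ is bounded before $\tau$, every excursion above $\varepsilon$ ends almost surely on $\{\tau=\infty\}$.

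An excursion that begins at a large time $j$ starts below $2\varepsilon$. Let $\lambda=c_3\varepsilon j^\nu$, where $c_3>0$ is a small constant. The bound $\exp(t)\le1+t+t^2$ for $|t|\le1$ shows that $\exp(\lambda s)$ is a supermartingale until the excursion ends or $\tau$ occurs. The probability that it reaches $s\ge3\varepsilon$ by then is therefore at most $\exp(-c_3\varepsilon^2j^\nu)$. The same argument applies to $-s$.

These bounds are summable in $j$. Taking $\varepsilon=\delta_1/4$ and summing over $j\ge k_0$ shows that $\mathbb P(\tau=\infty)\to1$ as $k_0\to\infty$. On $\{\tau=\infty\}$, the Borel–Cantelli lemma gives $\limsup_k|s_k|\le3\varepsilon$ for every rational $\varepsilon\in(0,\delta_1/4]$. Since the disagreement also tends to zero, $\mathcal C$ occurs almost surely on this event. ∎
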